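\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\RN}{\mathrm{RN}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\RU}{\mathrm{RU}}
\newcommand{\FastSum}{\mathrm{Fast2Sum}}
\newcommand{\FastMult}{\mathrm{Fast2Mult}}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newenvironment{proof}%
{\begin{trivlist}\item[]{\bf Proof:}\nopagebreak[4]}%
{\mbox{}\hfill$\Box$\end{trivlist}}

\title{A Short Error Analysis of Integer Powers\\in Floating-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We give a short proof of the accuracy theorem of Kornerup, Lef\`evre and
Muller for their log-time algorithm computing $x^n$, assuming binary
arithmetic with a \emph{fused multiply-add} (fma), rounding to nearest, and
no underflow or overflow. One scaling replaces their expansion in relative
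errors. The resulting bound is about half of theirs, and gives faithful
rounding in double precision for $n\le 2^{50}$ instead of $n\le 2^{49}$. We
also recover correct rounding to double precision for $3\le n\le 145$ when
the algorithm runs in extended precision. That last statement relies, as
theirs does, on their computer search for worst cases, which we do not redo.
\end{abstract}

\section{Introduction}

We are concerned with the accuracy of algorithm LogPower of Kornerup,
Lef\`evre and Muller~\cite{KLM}, which raises a floating-point number $x$ to
an integer power $n\ge1$ and returns the result as a pair $(h,l)$. The
arithmetic has radix~$2$, precision~$p$ and an fma instruction, and we write
$\epsilon=2^{-p}$. The exponent range is taken to be unbounded, so the
results apply to IEEE-754 formats when no underflow or overflow occurs. We
assume $p\ge4$; a note in Section~\ref{sec-mult} covers $p=2$ and $p=3$.

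We write $\RN$ for rounding to nearest (ties to even), and $\RD$, $\RU$ for
rounding downwards and upwards. A \emph{faithful rounding} of $z$ is one of
$\RD(z)$ and $\RU(z)$. The function $\RN$ is nondecreasing and commutes with
multiplication by $\pm2^k$.

The main result of~\cite{KLM} (Theorems 4 and 5 there) is that
$h+l=x^n(1+\alpha)$, where
\begin{equation}\label{old}
\begin{array}{c}
(1-\eta)^{n-1}\le 1+\alpha\le(1+\eta)^{n-1},\\[1ex]
\eta=6\epsilon^2+16\epsilon^3+17\epsilon^4+11\epsilon^5+5\epsilon^6+\epsilon^7,
\end{array}
\end{equation}
and that in double precision $\RN(h+l)$ is a faithful rounding of $x^n$ for
$n\le2^{49}$. The proof follows ten relative errors through one
multiplication of pairs, and reaches $\eta$ through three successive
polynomial bounds. We prove both statements in a stronger form without that
expansion. The point is to scale the operands so that their \emph{exact
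product} lies in $[1,2)$. Every error is then bounded by a power of two, and
the absolute bound is already a relative one.

The analysis of~\cite{KLM} was taken up in a journal version~\cite{KLLLM} and
by Graillat~\cite{Gra}. Scaling followed by half-ulp estimates is a standard
technique, and the closest use of it that we know is by Joldes, Muller and
Popescu~\cite{JMP}, for other products of pairs. They scale the high-order
words, so the exact product may fall below $1$ and a further step is needed
to reach a relative bound. Their work and that of Muller and Rideau~\cite{MR}
give smaller constants than ours for some of those products. Lange and
Rump~\cite{LR} obtain faithful rounding for general expressions in a
different pair arithmetic, with a limit of order $\epsilon^{-1/2}$ on the
number of factors.

Our error analysis quotes only the two classical exact transformations.

\begin{theorem}[see \cite{Dek,Handbook}]\label{thm-eft}
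Let $a$ and $b$ be floating-point numbers.
\begin{itemize}
\item $\FastSum(a,b)$ returns $c=\RN(a+b)$ and $d=\RN(b-\RN(c-a))$.
If $|a|\ge|b|$, then $c+d=a+b$.
\item $\FastMult(a,b)$ returns $c=\RN(ab)$ and $d=\RN(ab-c)$, and these
satisfy $c+d=ab$.
\end{itemize}
\end{theorem}

\section{The algorithms}

Both algorithms below are those of~\cite{KLM}, with some variables renamed.
The first multiplies two pairs.

\begin{algorithm}[DblMult($a_h,a_l,b_h,b_l$)]
\[
\begin{array}{l}
t:=\RN(a_lb_h);\\
s:=\RN(a_hb_l+t);\\
(f,u):=\FastMult(a_h,b_h);\\
(g,v):=\FastSum(f,s);\\
w:=\RN(u+v);\\
\mathbf{return}\ \FastSum(g,w);
\end{array}
\]
\end{algorithm}

The \emph{value} of a pair $(a_h,a_l)$ of floating-point numbers is
$a=a_h+a_l$, and the pair is \emph{normalized} if $a_h=\RN(a)$. A normalized
pair is determined by its value, so we identify the two. In particular, a
floating-point number $x$ is the pair $(x,0)$. We will see that DblMult maps
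normalized pairs $a$, $b$ to a normalized pair, which we denote by
$a\otimes b$. The second algorithm is binary powering with this operation.

\begin{algorithm}[LogPower($x,n$), $n\ge1$]
\[
\begin{array}{l}
i:=n;\quad r:=1;\quad y:=x;\\
\mathbf{while}\ i>1\ \mathbf{do}\\
\quad\mathbf{if}\ i\ \mathrm{is\ odd}\ \mathbf{then}\ r:=r\otimes y;\\
\quad y:=y\otimes y;\\
\quad i:=\lfloor i/2\rfloor;\\
\mathbf{end\ do};\\
\mathbf{return}\ (h,l):=r\otimes y;
\end{array}
\]
\end{algorithm}

\section{Error analysis}

If $\sigma$ is a power of two, consecutive floating-point numbers in
$[-2\sigma,2\sigma]$ are at most $2\epsilon\sigma$ apart. Hence
\begin{equation}\label{round}
|z|\le2\sigma\quad\Longrightarrow\quad
|\RN(z)|\le2\sigma\ \mbox{ and }\ |\RN(z)-z|\le\epsilon\sigma .
\end{equation}

\subsection{Error of one multiplication}\label{sec-mult}

\begin{theorem}\label{thm-mult}
If $a$ and $b$ are normalized pairs, then $a\otimes b$ is normalized and
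\[
|a\otimes b-ab|\le6\epsilon^2|ab| .
\]
The product is exact if $a=1$, or if $a$ and $b$ are both floating-point
numbers.
\end{theorem}

\begin{proof}
If $ab=0$, every computed variable is zero. Otherwise, since multiplying an
operand by $\pm2^k$ does the same to every computed variable, we may scale
first $a$ and then $b$ so that
\[
1\le a<2,\qquad 1\le ab<2 .
\]
Then $0<b<2$ too, and (\ref{round}) gives $|a_h|,|b_h|\le2$ and
$|a_l|,|b_l|\le\epsilon$. Thus $a_lb_h$ and its rounding $t$ have magnitude
at most $2\epsilon$, while $a_hb_l+t$ and its rounding $s$ have magnitude at
most $4\epsilon\le\frac14$.

Next, $a_hb_h=ab-ab_l-a_lb_h$ is within $4\epsilon$ of $ab$. So $a_hb_h$ and
$f$ lie in $[\frac34,3]$, and $f+s$ and $g$ lie in $[\frac12,4]$. The first
Fast2Sum is therefore exact, and (\ref{round}) gives $|u|,|v|\le2\epsilon$.
Thus $u+v$ and its rounding $w$ have magnitude at most $4\epsilon$, so the
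second Fast2Sum is exact as well. It returns a normalized pair of value
$g+w$.

Since $g+v+u=a_hb_h+s$, we have
\begin{equation}\label{four}
a\otimes b-ab=[w-(u+v)]+[s-(a_hb_l+t)]+[t-a_lb_h]-a_lb_l .
\end{equation}
Each bracket is a rounding error, so by (\ref{round}),
\[
|a\otimes b-ab|\le2\epsilon^2+2\epsilon^2+\epsilon^2+\epsilon^2
\le6\epsilon^2ab .
\]

If $a=1$, then $a_l=t=u=0$, $s=b_l$ and $w=v$. If $a_l=b_l=0$, then
$t=s=v=0$ and $w=u$. Either way, all four terms of (\ref{four}) vanish.
\end{proof}

\noindent\textbf{Notes} (neither is needed for LogPower when $p\ge4$):
\begin{enumerate}
\item The assumption $p\ge4$ served only to get $|s|\le f$ and $|w|\le g$;
the bounds $f\le3$ and $f+s\le4$ need just $4\epsilon\le1$. Here is a check
valid for all $p\ge2$. By (\ref{round}), $|z-\RN(z)|\le\epsilon|\RN(z)|$, so
$|a_l|\le\epsilon|a_h|$ and $|b_l|\le\epsilon|b_h|$. Monotonicity gives
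$|t|\le\epsilon f$, then
$|s|\le2\epsilon\,\RN((a_hb_h+f)/2)=2\epsilon f\le f/2$. Hence $g\ge f/2$ and
$|u+v|\le\epsilon(f+g)\le g$, so $|w|\le g$. Theorems~\ref{thm-mult}
and~\ref{thm-power} thus hold for $p\ge2$.

\item Theorem~3 of~\cite{KLM} bounds the relative error of DblMult by $\eta$,
assuming only $|a_l|\le\epsilon|a_h|$ and $|b_l|\le\epsilon|b_h|$. To recover
it, scale so that $1\le a_hb_h<2$ instead. Again
$|a_lb_h|,|a_hb_l|\le2\epsilon$, so the three brackets in (\ref{four}) keep
their bounds, and $|a_lb_l|\le\epsilon^2a_hb_h$. The error is at most
$6\epsilon^2a_hb_h$, and the relative error is at most
$6\epsilon^2/(1-\epsilon)^2\le6\epsilon^2+16\epsilon^3+17\epsilon^4<\eta$ for
$\epsilon\le\frac14$.
\end{enumerate}

\subsection{Error of the computed power}

\begin{theorem}\label{thm-power}
Let $x$ be a floating-point number, $n\ge1$, and $m=\lfloor(n-1)/2\rfloor$.
The output of LogPower satisfies $h+l=x^n(1+\alpha)$, with
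\[
(1-6\epsilon^2)^m\le1+\alpha\le(1+6\epsilon^2)^m .
\]
In particular, (\ref{old}) holds. If $12n\epsilon^2\le1$, then
$|\alpha|<4n\epsilon^2$.
\end{theorem}

\begin{proof}
Let $y_0=x$ and $y_{j+1}=y_j\otimes y_j$. Starting from $1$, the algorithm
multiplies together those $y_j$ for which $2^j$ occurs in the binary
expansion of $n$. Drop the initial $1$, since $1\otimes b=b$, and write the
result out as a formula in $x$. For $n=7$, for instance, it is
\[
\bigl(x\otimes(x\otimes x)\bigr)\otimes
\bigl((x\otimes x)\otimes(x\otimes x)\bigr).
\]
The formula has $n$ letters $x$, hence $n-1$ signs $\otimes$. By
Theorem~\ref{thm-mult}, each sign contributes to $1+\alpha$ a factor between
$1-6\epsilon^2$ and $1+6\epsilon^2$, and that factor is $1$ for $x\otimes x$.
Each $y_j$ with $j\ge1$ contains $2^{j-1}$ copies of $x\otimes x$, making
$\lfloor n/2\rfloor$ in all. This leaves $n-1-\lfloor n/2\rfloor=m$ factors.

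For the last assertion, put $\theta=6m\epsilon^2<3n\epsilon^2\le\frac14$.
Bernoulli's inequality gives $1-\theta\le1+\alpha\le1/(1-\theta)$, so
$|\alpha|\le\frac43\theta<4n\epsilon^2$.
\end{proof}

To pass to faithful rounding we use a familiar criterion, namely
$|\alpha|<\epsilon/2$ (compare~\cite{ROO,Gra}). It is met when
$n\le2^{p-3}$, by Theorem~\ref{thm-power}. The neighbors of a nonzero
floating-point number $z$ are at distance at least $\epsilon|z|$ from it, so
the nondecreasing map $z\mapsto\RN(z(1+\alpha))$ then fixes every
floating-point number. Applying this map to $\RD(x^n)\le x^n\le\RU(x^n)$
gives $\RD(x^n)\le\RN(h+l)\le\RU(x^n)$. We have proved:

\begin{theorem}\label{thm-faithful}
If LogPower runs in precision $p$ and $1\le n\le2^{p-3}$, then $\RN(h+l)$ is
a faithful rounding of $x^n$. In double precision ($p=53$), this covers all
$n\le2^{50}$.
\end{theorem}

\section{Correct rounding}

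Now let $x$ be a double-precision number, which we may assume nonzero, and
run LogPower in extended precision, $p\ge64$. Write $\RN_d$ for rounding to
nearest in double precision. This function changes value only at the
\emph{breakpoints}, the midpoints of consecutive double-precision numbers.
Define the integer $e$ by $2^e\le|x^n|<2^{e+1}$.

How close $x^n$ can come to a breakpoint does not depend on the algorithm,
and was determined by a computer search. According to~\cite[Table~4]{KLM},
for $3\le n\le145$ at most $59$ identical bits follow the rounding bit (exact
cases aside). That bit has weight $2^{e-53}$, so the search establishes the
following.
\begin{quote}
(W) For every nonzero double-precision $x$ and $3\le n\le145$, either $x^n$
is a breakpoint, or its distance to every breakpoint is at least $2^{e-113}$.
\end{quote}
We take (W) as published data and have no proof of it by hand. Its first
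alternative is not discussed in~\cite{KLM}, but it does occur: $3^{34}$ is an
odd integer between $2^{53}$ and $2^{54}$. See~\cite{LL} for such cases of
the general power function.

Suppose first that $x^n$ is a breakpoint, and write $x=M2^k$ with $M$ odd.
Then $|M|^n<2^{54}$, so all of $x,x^2,\ldots,x^n$ are extended-precision
numbers. By the last part of Theorem~\ref{thm-mult}, each successive product
in LogPower is exact, and $h+l=x^n$.

Otherwise, for $n\le145$, Theorem~\ref{thm-power} gives
\[
|h+l-x^n|<4\cdot145\cdot2^{-128}\cdot2^{e+1}<2^{e-117},
\]
so by (W) the closed segment from $x^n$ to $h+l$ contains no breakpoint. The
two cases together give Theorem~7 of~\cite{KLM}:

\begin{theorem}\label{thm-correct}
Assume the search result (W). If $x$ is a double-precision number,
$3\le n\le145$, and LogPower runs in precision $p\ge64$, then
$\RN_d(h+l)=\RN_d(x^n)$.
\end{theorem}

\noindent Two remarks are in order:
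\begin{itemize}
\item The proof has four bits to spare: (W) with $2^{e-117}$ in place of
$2^{e-113}$ would suffice.
\item As in~\cite{KLM}, $\RN_d(h+l)$ means a single rounding of the exact sum
to double precision.
\end{itemize}

\section*{Conclusion}

Once the exact product is scaled into $[1,2)$, the error of DblMult is a sum
of four terms bounded by $2\epsilon^2$, $2\epsilon^2$, $\epsilon^2$ and
$\epsilon^2$. Counting the inexact products then gives the error bound and
the faithful rounding theorem of~\cite{KLM}, each improved by about a factor
of two, in the absence of underflow and overflow. Correct rounding for
$3\le n\le145$, using extended precision, follows in a few lines but still
rests on the search for worst cases.

\end{document}
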